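# The Classical Long-Step AHO Method for Symmetric Cone Programming Is Not Polynomial, but Logarithmically Many Mehrotra Correctors Repair It in the Jordan-Product Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feasible interior-point methods for symmetric cone optimization that use the unscaled Newton, or Alizadeh-Haeberly-Overton (AHO), direction. The classical long-step method with this direction is shown not to be polynomial in either of the two natural wide neighborhoods. In the scale-invariant neighborhood, with centering parameters bounded away from one, it can stop permanently after one step from a central point. In the neighborhood defined by the Jordan product $x\circ s$, for every $d\ge1$ and $\delta>0$, a fixed problem forces every method that moves inside the neighborhood along polynomial arcs of degree $d$ to take $\Omega(\varepsilon^{-1/(2d+2)+\delta})$ iterations. A Mehrotra-type algorithm with $d-1$ correctors and prescribed steps shows that the exponent $1/(2d+2)$ is optimal. With $O(\log(r/\varepsilon))$ correctors per factorization and a well-scaled starting point, a longest-step algorithm needs $O(\sqrt r\log\varepsilon^{-1})$ iterations in the two-sided Jordan-product neighborhood and $O(r^{3/2}\log\varepsilon^{-1})$ in the one-sided one, where $r$ is the rank.

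## Keywords

Interior-Point Algorithm, Wide Neighborhood, AHO Direction, Mehrotra-Type Algorithm, Symmetric Cone Programming, Lower Bound

## 1. Introduction

Symmetric cone optimization (SCO) treats linear, second-order cone (SOCO) and semidefinite optimization (SDO) within one algebraic framework [1] [2]. Its central path is described by the equation $x\circ s=\mu e$. Newton's method, applied to this equation as it stands, gives the direction of Alizadeh, Haeberly and Overton [3], which is known for producing very accurate solutions [3] [4].

Monteiro [5] proved that the AHO direction gives polynomial algorithms for SDO in a small neighborhood of the central path. Monteiro and Tsuchiya [6] did the same for SOCO. Much less is known in wide neighborhoods. The long-step method of Kojima *et al.* [7] was extended to SDO by Monteiro and Zhang [8] and to SCO by Schmieta and Alizadeh [2]. These analyses require a scaling after which $x$ and $s$ commute, and so they exclude AHO. Shida *et al.* [9] showed that the AHO direction exists when $x\circ s$ is positive semidefinite. In a wide neighborhood defined by this product, Kojima *et al.* [10] obtained global convergence and, under strict complementarity, quadratic convergence, but no polynomial bound. Recently, Mohammad-Nezhad *et al.* [11] studied local superlinear convergence of higher-order AHO methods. To our knowledge, the polynomiality of the long-step AHO method has remained open.

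A second question concerns the corrector of Mehrotra [12]. Sayadi Shahraki and Mahdavi-Amiri [13] added such correctors to the wide neighborhood method of Ai and Zhang [14]. They replace the unscaled system by its Nesterov-Todd (NT) scaled version and control the new iterate through its Jordan product. Their bound, $O(\sqrt r\log\varepsilon^{-1})$, is the same with and without correctors. This leaves open whether the scaling is really needed, and whether correctors can improve a worst-case bound.

Here, we answer these questions for feasible AHO methods. The classical long-step method is not polynomial, for a different reason in each of the two neighborhoods.

In the scale-invariant neighborhood, the AHO direction can point outward. If the centering parameters are bounded away from one, the method can then stop at a nonoptimal point (Theorem 13).

The Jordan-product neighborhood, on the other hand, can be too thin. For each $d$ and $\delta>0$, we give a fixed problem, which is both an SDO and an SOCO problem, on which a path in this neighborhood needs $\Omega(\varepsilon^{-1/(2d+2)+\delta})$ polynomial arcs of degree $d$ to reach the gap $\varepsilon$ (Theorem 9). The same bound holds for Mehrotra-type steps of order $d$ when only the iterates are tested, provided that the step lengths and the gap reduction per step are bounded (Theorem 11). Exponential behavior also occurs on strictly complementary problems of fixed dimension (Corollary 12).

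The exponent $1/(2d+2)$ is attained by an algorithm with prescribed steps (Theorem 7). It is $1/4$ for line segments and $1/6$ with one corrector, and each further corrector lowers it. Logarithmically many correctors make the longest-step method polynomial in the Jordan-product neighborhood (Corollary 6).

Higher-order correctors go back to Monteiro *et al.* [15], and Hung and Ye [16] used them in wide neighborhoods for linear optimization. Counting segments in a neighborhood is the approach of Allamigeon *et al.* [17]. Their examples rule out strong polynomiality and have exponentially long data, whereas our bounds are exponential in the length of the data itself.

## 2. Preliminaries

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r\ge2$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$ and its norm $\|\cdot\|$. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$. Let $L(x)u=x\circ u$ and $Q(x)=2L(x)^2-L(x^2)$. Both operators are self-adjoint. The algebraic facts below can be found in Chapters II-IV of [18].

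Every $Q(u)$ maps $\mathcal K$ into $\mathcal K$, and $Q(\exp u)=\exp(2L(u))$. Hence, for $x\succ0$, the operator

$$L(x)^{-1}=\int_0^\infty Q(\exp(-tx/2))\,dt \tag{1}$$

also maps $\mathcal K$ into $\mathcal K$.

A spectral decomposition $x=\sum_i\lambda_ic_i$ gives the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. We put $\mathcal J_{ji}=\mathcal J_{ij}$ and denote the components of $u$ by $u_{ij}=u_{ji}$. On $\mathcal J_{ij}$, the operators $L(x)$ and $Q(x)$ act as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. Moreover,

$$\mathcal J_{ij}\circ\mathcal J_{ij}\subseteq\mathcal J_{ii}+\mathcal J_{jj},\qquad \mathcal J_{ij}\circ\mathcal J_{jk}\subseteq\mathcal J_{ik}\quad(i\ne k), \tag{2}$$

and spaces with disjoint index sets have product zero.

For $x\succ0$, let $\|h\|_x=\|Q(x^{-1/2})h\|$ and $\operatorname{cond}(x)=\lambda_{\max}(x)/\lambda_{\min}(x)$. We have

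$$-\|h\|_x\,x\preceq h\preceq\|h\|_x\,x, \tag{3}$$

$$x'\succeq\theta x,\ \theta>0\quad\Longrightarrow\quad\|h\|_{x'}\le\|h\|_x/\theta. \tag{4}$$

To see (4), note that $\langle Q(a)h,h\rangle=2\|a\circ h\|^2-\langle a^2,h^2\rangle$ is symmetric in $a$ and $h$. Thus $0\preceq a\preceq b$ gives $\langle(Q(b)-Q(a))h,h\rangle=\langle Q(h)(b-a),b+a\rangle\ge0$.

**Lemma 1.** Let $x\succ0$ and $u,p,q\in\mathcal J$. Then, we have:

1) $\langle x\circ u,x^{-1}\circ u\rangle=\|x\circ u\|_x^2$ and $\|u\|\le\|x\circ u\|_x\le\sqrt{\operatorname{cond}(x)}\,\|u\|$;

2) $|\langle u,p\circ q\rangle|\le4\,\|x\circ u\|_x\,\|p\|_x\,\|q\|_{x^{-1}}$.

*Proof.* Both sides of the identity in the first part equal

$$\sum_{i\le j}\frac{(\lambda_i+\lambda_j)^2}{4\lambda_i\lambda_j}\|u_{ij}\|^2,$$

and the coefficients lie between $1$ and $\operatorname{cond}(x)$.

For the second part, (2) shows that a triple of Peirce components contributes to $\langle u,p\circ q\rangle$ only if it has the form $(u_{ij},p_{jk},q_{ki})$, with repeated indices allowed. Define $r\times r$ matrices by

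$$U_{ij}=\sqrt{\lambda_j/\lambda_i}\,\|u_{ij}\|,\qquad P_{jk}=\frac{\|p_{jk}\|}{\sqrt{\lambda_j\lambda_k}},\qquad T_{ki}=\sqrt{\lambda_k\lambda_i}\,\|q_{ki}\|.$$

Since $\|a\circ b\|\le\|a\|\|b\|$, we obtain

$$|\langle u,p\circ q\rangle|\le\sum_{i,j,k}\|u_{ij}\|\|p_{jk}\|\|q_{ki}\|=\operatorname{tr}(UPT)\le\|U\|_F\|P\|_F\|T\|_F.$$

The three factors are at most $2\|x\circ u\|_x$, $\sqrt2\|p\|_x$ and $\sqrt2\|q\|_{x^{-1}}$, respectively. □

## 3. The SCO Problem and Neighborhoods of the Central Path

We consider the pair

$$\text{(P)}\ \ \min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle:\mathcal A^*y+s=c,\ s\in\mathcal K\}.$$

We suppress $y$ and put $\mathcal L=\ker\mathcal A$. The set $\mathcal F^0$ of feasible pairs with $x,s\succ0$ is assumed to be nonempty. The gap is $\langle x,s\rangle=r\mu$. By orthogonality, any two feasible pairs satisfy

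$$\langle x,s'\rangle+\langle x',s\rangle=\langle x,s\rangle+\langle x',s'\rangle. \tag{5}$$

The AHO system with right-hand side $h$ is

$$\Delta x\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,\qquad s\circ\Delta x+x\circ\Delta s=h. \tag{6}$$

We measure a solution $\Delta=(\Delta x,\Delta s)$ by $|\Delta|=\max\{\|\Delta x\|_x,\|\Delta s\|_s\}$.

The scale-invariant wide neighborhood and the Jordan-product wide neighborhood are, respectively,

$$\mathcal N(\gamma)=\{(x,s)\in\mathcal F^0:Q(x^{1/2})s\succeq\gamma\mu e\},$$

$$\mathcal W(\gamma,\Gamma)=\{(x,s)\in\mathcal F^0:\gamma\mu e\preceq x\circ s\preceq\Gamma\mu e\}.$$

We fix $\gamma\in(0,1)$ and $\Gamma\ge2$, and put $B=4\Gamma/\gamma$. For $\Gamma=r$ the upper bound is redundant, and we write $\mathcal W(\gamma)$ for this one-sided neighborhood. For linear optimization, $\mathcal W(\gamma)=\mathcal N(\gamma)$.

The *classical long-step AHO method* solves (6) with $h=\sigma\mu e-x\circ s$. It then takes the largest step in $[0,1]$ for which the segment stays in the chosen neighborhood.

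The next lemma is a quantitative form of the existence argument in [9]. It also shows that $\mathcal W(\gamma)\subseteq\mathcal N(\gamma)$.

**Lemma 2.** Let $x,s\succ0$ and $me\preceq x\circ s\preceq m'e$, with $m>0$. Then $mx^{-1}\preceq s\preceq m'x^{-1}$, and for every $u$,

$$\langle x\circ u,s\circ u\rangle\ge\max\left\{m\|x\circ u\|_x^2,\ \tfrac12\langle x\circ s,u^2\rangle\right\}.$$

*Proof.* The first statement follows by applying (1) to the hypothesis. The definition of $Q(u)$ gives

$$\langle x\circ u,s\circ u\rangle=\tfrac12\langle x\circ s,u^2\rangle+\tfrac12\langle Q(u)x,s\rangle.$$

Both terms on the right are nonnegative. They remain so when $s$ is replaced by $s-mx^{-1}$. Part 1 of Lemma 1 completes the proof. □

**Lemma 3.** Let $(x,s)\in\mathcal W(\gamma,\Gamma)$. Then (6) has a unique solution, and we have:

1) $|\Delta|\le\|h\|/(\gamma\mu)$;

2) if $h=\sigma\mu e-x\circ s$ with $\sigma\in[0,1]$, then $|\Delta|\le3\sqrt r/\gamma$;

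3) if $h=p\circ q$, then $|\Delta|\le B\|p\|_x\|q\|_s$;

4) $\|p\circ q\|\le\gamma\mu B\sqrt{\operatorname{cond}(x)}\,\|p\|_x\|q\|_s$ for all $p,q$.

*Proof.* Put $u=L(x)^{-1}\Delta x$ and take the inner product of (6) with $u$. Since $\langle u,x\circ\Delta s\rangle=\langle\Delta x,\Delta s\rangle=0$, Lemma 2 gives

$$\gamma\mu\|\Delta x\|_x^2\le\mathcal E:=\langle x\circ u,s\circ u\rangle=\langle u,h\rangle. \tag{7}$$

The roles of $x$ and $s$ can be exchanged, so it suffices to estimate $\Delta x$.

Part 1 follows from (7) and $\|u\|\le\|\Delta x\|_x$. It implies uniqueness, and hence existence, because (6) is a square system.

For $h=x\circ s$, the Cauchy-Schwarz inequality and Lemma 2 give

$$\mathcal E^2\le\langle x\circ s,e\rangle\langle x\circ s,u^2\rangle\le2r\mu\,\mathcal E.$$

Thus $\|\Delta x\|_x\le\sqrt{2r/\gamma}$. For $h=\sigma\mu e$, part 1 gives the bound $\sqrt r/\gamma$. Part 2 follows by linearity.

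By Lemma 2 and (4), $\|q\|_{x^{-1}}\le\Gamma\mu\|q\|_s$. So Lemma 1 yields, for every $u$,

$$|\langle u,p\circ q\rangle|\le\gamma\mu B\|x\circ u\|_x\|p\|_x\|q\|_s.$$

Together with (7), this proves part 3. Maximizing over $\|u\|=1$ proves part 4. □

Parts 3 and 4 explain our results. The correctors are bounded independently of $\operatorname{cond}(x)$, but the error left after the last corrector is magnified by $\sqrt{\operatorname{cond}(x)}$.

## 4. Mehrotra Predictor-Corrector Algorithms

Fix an order $d\ge1$. The predictor $\Delta^1$ solves (6) for a given $h$. For $k=2,\dots,d$, the corrector $\Delta^k$ solves (6) with the right-hand side

$$-\sum_{i=1}^{k-1}\Delta x^i\circ\Delta s^{k-i}. \tag{8}$$

All $d$ systems use one factorization, and $\Delta^2$ is Mehrotra's corrector. Define

$$(x(\alpha),s(\alpha))=(x,s)+\sum_{k=1}^d\alpha^k\Delta^k. \tag{9}$$

Then

$$x(\alpha)\circ s(\alpha)=x\circ s+\alpha h+R(\alpha),\qquad R(\alpha)=\sum_{\substack{i,j\le d\\ i+j>d}}\alpha^{i+j}\Delta x^i\circ\Delta s^j. \tag{10}$$

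Since $\operatorname{Tr}R(\alpha)=0$, we have $\mu(\alpha)=\mu+\alpha\operatorname{Tr}(h)/r$.

The algorithms start from $(x^0,s^0)$ and stop when $\mu\le\varepsilon\mu^0$, where $\varepsilon\in(0,1/2]$. Put

$$\chi=\frac{\mu^0}{\lambda_{\min}(x^0)\lambda_{\min}(s^0)}\ge1,\qquad\kappa=\frac{r^2\chi}{\gamma\varepsilon}.$$

The number $\chi$ measures the scaling of the starting point. It equals one if $x^0$ and $s^0$ are multiples of $e$.

**Lemma 4.** Let $(x,s)\in\mathcal W(\gamma,\Gamma)$ and $\varepsilon\mu^0\le\mu\le\mu^0$. Suppose that $\alpha\ge0$ and $4B\alpha|\Delta^1|\le\rho\le1/2$. Then $(x(\alpha),s(\alpha))\in\mathcal F^0$, and we have:

$$\sum_{k\le d}\alpha^k|\Delta^k|\le\frac{\rho}{2B},\qquad\sum_{\substack{i,j\le d\\ i+j>d}}\alpha^{i+j}|\Delta^i||\Delta^j|\le\frac{\rho^{d+1}}{2B^2}, \tag{11}$$

$$\|R(\alpha)\|\le\frac{\gamma\mu\sqrt\kappa\,\rho^{d+1}}{2B}. \tag{12}$$

*Proof.* Let $a_1=|\Delta^1|$ and $a_k=B\sum_{i=1}^{k-1}a_ia_{k-i}$ for all $k\ge2$. By Lemma 3, $|\Delta^k|\le a_k$. The recursion gives $a_k=C_{k-1}B^{k-1}a_1^k$, where the Catalan number $C_{k-1}$ is at most $4^{k-1}$. Hence $\alpha^ka_k\le\rho^k/(4B)$.

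Summing over $k\ge1$ gives the first bound in (11). The second sum is at most $B^{-1}\sum_{k>d}\alpha^ka_k$, which gives the second bound. Strict feasibility follows from (3).

By (5),

$$\lambda_{\min}(s^0)\lambda_{\max}(x)+\lambda_{\min}(x^0)\lambda_{\max}(s)\le2r\mu^0,$$

so $\lambda_{\max}(x)\lambda_{\max}(s)\le r^2\chi\mu^0$. Lemma 2 gives $\lambda_{\min}(x)\ge\gamma\mu/\lambda_{\max}(s)$. Therefore $\operatorname{cond}(x)\le\kappa$, and (12) follows from (11) and part 4 of Lemma 3. □

### 4.1. First Algorithm and Its Convergence Analysis

For $d=1$, the following algorithm is the classical long-step AHO method.

**Algorithm 1.** The longest-step method of order $d$.

Inputs: $\varepsilon$, $d$, $\gamma$, $\Gamma$, a parameter $\sigma\in(0,1)$, and $(x^0,s^0)\in\mathcal W(\gamma,\Gamma)$.

**Step 0:** Set $(x,s):=(x^0,s^0)$.

**Step 1:** If $\mu\le\varepsilon\mu^0$, stop.

**Step 2:** Compute $\Delta^1$ with $h=\sigma\mu e-x\circ s$, and $\Delta^2,\dots,\Delta^d$ by (8).

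**Step 3:** Find the largest $\alpha\in[0,1]$ such that the arc (9) over $[0,\alpha]$ lies in $\mathcal W(\gamma,\Gamma)$.

**Step 4:** Set $(x,s):=(x(\alpha),s(\alpha))$ and return to Step 1.

The largest step exists. Indeed, $\mu(\alpha)\ge\sigma\mu$, so Lemma 2 keeps the admissible part of the arc away from the boundary of the cone.

**Theorem 5.** The iteration complexity of Algorithm 1 is

$$O\left(\Gamma\sqrt r\,\left(r^3\chi/\varepsilon\right)^{1/(2d)}\log\varepsilon^{-1}\right),$$

with a constant depending only on $\gamma$ and $\sigma$.

*Proof.* Here $\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu$. By (10),

$$x(\alpha)\circ s(\alpha)-\gamma\mu(\alpha)e\succeq\alpha\sigma(1-\gamma)\mu e+R(\alpha),$$

$$\Gamma\mu(\alpha)e-x(\alpha)\circ s(\alpha)\succeq\alpha\sigma(\Gamma-1)\mu e-R(\alpha).$$

Both right-hand sides belong to $\mathcal K$ if $\|R(\alpha)\|\le\alpha\sigma(1-\gamma)\mu$.

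By Lemma 3, we may use Lemma 4 with $\rho=48\Gamma\sqrt r\,\alpha/\gamma^2$, provided that $\rho\le1/2$. Then (12) reads $\|R(\alpha)\|\le6\alpha\mu\sqrt{r\kappa}\,\rho^d$. Thus the arc lies in the neighborhood for all $\alpha$ up to

$$\bar\alpha=\frac{\gamma^2}{96\,\Gamma\sqrt r}\left(\frac{\sigma(1-\gamma)}{6\sqrt{r\kappa}}\right)^{1/d}.$$

Each iteration multiplies $\mu$ by at most $1-(1-\sigma)\bar\alpha$, which completes the proof. □

If $d\ge\log(r\chi/\varepsilon)$, the middle factor in Theorem 5 is bounded by an absolute constant. This gives the following result.

**Corollary 6.** Fix $\gamma$ and $\sigma$, and let $d=\lceil\log(r\chi/\varepsilon)\rceil$. Then Algorithm 1 takes $O(\sqrt r\log\varepsilon^{-1})$ iterations for fixed $\Gamma$, and $O(r^{3/2}\log\varepsilon^{-1})$ iterations in $\mathcal W(\gamma)$.

### 4.2. Second Algorithm and Its Convergence Analysis

A step of length $\alpha$ in Algorithm 1 removes only the fraction $\alpha$ of the previous error. The second algorithm removes all of it, which improves the exponent. Its steps are prescribed, and its purpose is to show that the lower bound of Section 5 is sharp. Put

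$$\rho=\frac18\kappa^{-1/(2d+2)},\qquad\theta=\frac{\gamma\rho}{24B\sqrt r}.$$

**Algorithm 2.** The full-step method of order $d$.

Inputs: $\varepsilon$, $d$, $\gamma\le1/2$, $\Gamma$, and $(x^0,s^0)\in\mathcal W(2\gamma,\Gamma/2)$.

**Step 0:** Set $(x,s):=(x^0,s^0)$ and $w:=x^0\circ s^0/\mu^0$.

**Step 1:** If $\mu\le\varepsilon\mu^0$, stop.

**Step 2:** Compute $\Delta^1$ with $h=(1-\theta)\mu w-x\circ s$, and $\Delta^2,\dots,\Delta^d$ by (8).

**Step 3:** Set $(x,s):=(x(1),s(1))$ and return to Step 1.

**Theorem 7.** All arcs of Algorithm 2, for $\alpha\in[0,1]$, lie in $\mathcal W(\gamma,\Gamma)$. Its iteration complexity is

$$O\left(\Gamma\sqrt r\,\left(r^2\chi/\varepsilon\right)^{1/(2d+2)}\log\varepsilon^{-1}\right),$$

with a constant depending only on $\gamma$.

*Proof.* Let $f=x\circ s-\mu w$. We show by induction that each iterate is strictly feasible, that $\|f\|\le\gamma\mu/2$, and that $f$ is a finite sum of the form

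$$f=\sum_lp_l\circ q_l,\qquad\sum_l\|p_l\|_x\|q_l\|_s\le\frac{\rho}{8B^2}. \tag{13}$$

Initially $f=0$. Assume the claims at the current point, which then lies in $\mathcal W(\gamma,\Gamma)$. Since $h=-\theta\,x\circ s-(1-\theta)f$, parts 2 and 3 of Lemma 3 give

$$|\Delta^1|\le\frac{3\theta\sqrt r}{\gamma}+\frac{\rho}{8B}=\frac{\rho}{4B}.$$

So Lemma 4 applies for all $\alpha\in[0,1]$. We have $\mu(\alpha)=(1-\alpha\theta)\mu$ and

$$x(\alpha)\circ s(\alpha)-\mu(\alpha)w=(1-\alpha)f+R(\alpha).$$

By the induction hypothesis and (12), each term on the right has norm at most $\gamma\mu(\alpha)/2$. Since $2\gamma e\preceq w\preceq(\Gamma/2)e$, the arc lies in $\mathcal W(\gamma,\Gamma)$. The new residual is $R(1)$, and it satisfies the required norm bound.

By (3), (4) and (11), a product $\|p\|_x\|q\|_s$ grows by at most a factor of two on passing to the new point. The expression (10) for $R(1)$ therefore satisfies (13) there, because $\rho^{d+1}/B^2\le\rho/(8B^2)$. This closes the induction. Each iteration multiplies $\mu$ by $1-\theta$, and the bound follows. □

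## 5. Worst-Case Examples

Let $\mathbb S^2$ be the algebra of real symmetric $2\times2$ matrices, with $X\circ S=(XS+SX)/2$. It is isomorphic to the algebra of the three-dimensional second-order cone. In $\mathbb S^2$,

$$2(X\circ S)_{12}=X_{12}\operatorname{Tr}S+S_{12}\operatorname{Tr}X. \tag{14}$$

In this section, $\varepsilon$ denotes the final gap itself. For a fixed starting point, it differs from the relative accuracy of Section 4 by a constant factor.

### 5.1. The Jordan-Product Neighborhood

Fix integers $d,\ell\ge1$ and put $a=2^{-\ell}$. We define the problem $\mathrm P(d,\ell)$ through its dual. The variables are $t_0,\dots,t_\ell$ and $p_j,p_j',q_j$ for $j=1,\dots,d+1$. We write $t=t_\ell$. The dual minimizes

$$f_D=t_0+\sum_j(p_j+p_j')$$

subject to $2\sum_jq_j\ge0$, $t\ge0$, and

$$S_j=\begin{pmatrix}p_j&-q_j\\-q_j&1+t\end{pmatrix}\succeq0,\qquad S_j'=\begin{pmatrix}p_j'&-q_j\\-q_j&j\end{pmatrix}\succeq0,\qquad T_i=\begin{pmatrix}1&t_i\\t_i&t_{i-1}\end{pmatrix}\succeq0,$$

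for $j=1,\dots,d+1$ and $i=1,\dots,\ell$. The data are integers, and $r=4d+2\ell+6$. The blocks $T_i$ form the familiar repeated-squaring chain; see, e.g., [19].

The corresponding primal variables are scalars $\xi,\eta\ge0$ and positive semidefinite matrices $X_j,X_j',Y_i$. The primal equations say that

$$X_j=\begin{pmatrix}1&u_j\\u_j&z_j\end{pmatrix},\qquad X_j'=\begin{pmatrix}1&u_j'\\u_j'&z_j'\end{pmatrix},\qquad u_j+u_j'=\xi,$$

$$(Y_1)_{22}=1,\qquad2(Y_i)_{12}+(Y_{i+1})_{22}=0\ \ (i<\ell),\qquad2(Y_\ell)_{12}+\sum_jz_j+\eta=0.$$

The primal objective is $f_P=\sum_j(z_j+jz_j')+\sum_i(Y_i)_{11}$. The gap is $g=f_P+f_D$, and both summands are nonnegative.

Both problems are strictly feasible. For the dual, take $t=q_j=1$ and choose $p_j,p_j',t_{\ell-1},\dots,t_0$ successively large. For the primal, take $\xi=\eta=u_j=1$, $u_j'=0$, $z_j=z_j'=2$ and $(Y_i)_{22}=1$. Then solve for $(Y_i)_{12}$ and choose $(Y_i)_{11}$ large.

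Until Definition 1, implied constants depend only on $d$, $\ell$ and $\gamma$.

**Lemma 8.** Every point of $\mathcal W(\gamma)$ for $\mathrm P(d,\ell)$ satisfies

$$\frac{\gamma}{2r}\,g^a\le t\le g^a. \tag{15}$$

If $g\le1$, then also

$$\xi=\Omega(\sqrt g),\qquad u_j=\frac{j\,\xi}{1+j+t}+O(g). \tag{16}$$

*Proof.* From $t_i^2\le t_{i-1}$ and $t_0\le g$, we get $t\le g^a$. Let $\hat s$ be the dual feasible point with $\hat t_i=g^{2^{-i}}$ and all other variables zero. Then

$$\eta g^a\le\langle x,\hat s\rangle=f_P+g\le2g.$$

The neighborhood gives $\eta t\ge\gamma g/r$, and (15) follows.

Let $g\le1$. The numbers $p_j,p_j',z_j,z_j'$ lie in $[0,g]$. By positive semidefiniteness, $u_j,u_j',q_j$ are $O(\sqrt g)$. Hence $2\xi\sum_jq_j\ge\gamma g/r$ implies $\xi=\Omega(\sqrt g)$.

The matrices $X_j\circ S_j$ and $X_j'\circ S_j'$ are positive semidefinite with trace at most $g$. So their off-diagonal entries are $O(g)$. By (14),

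$$(1+t)u_j-q_j=O(g),\qquad ju_j'-q_j=O(g).$$

Subtracting and using $u_j'=\xi-u_j$ proves (16). □

Thus the vector $(u_j/\xi)_j$ must follow a fixed rational curve to within $O(\sqrt g)$. We use this as follows. Let $P$ be a monic polynomial of degree $d+1$ with all its roots in $[0,1]$. Put $\Pi(\tau)=\prod_{j=1}^{d+1}(1+j+\tau)$, and expand in partial fractions:

$$F(\tau):=\frac{P(\tau)}{\Pi(\tau)}=b_0+\sum_{j=1}^{d+1}b_j\frac{j}{1+j+\tau}.$$

The coefficients $b_j$ are bounded uniformly in $P$. Define the linear functional $\Lambda_P(x)=b_0\xi+\sum_jb_ju_j$. By (16), every point of $\mathcal W(\gamma)$ with $g\le1$ satisfies

$$\Lambda_P(x)=\xi\,\frac{P(t)}{\Pi(t)}+O(g). \tag{17}$$

Let $C_0=(4r/\gamma)^{1/a}$.

**Theorem 9.** Let $\varepsilon\le1/C_0$. Consider a continuous path in $\mathcal W(\gamma)$ for $\mathrm P(d,\ell)$, leading from a gap at least $C_0\varepsilon$ to a gap at most $\varepsilon$. If it consists of $N$ polynomial arcs of degree at most $d$, then

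$$N=\Omega\left(\varepsilon^{-1/(2d+2)+2^{-\ell}}\right). \tag{18}$$

*Proof.* By (15), the coordinate $t$ crosses the whole interval $I=[\varepsilon^a,2\varepsilon^a]\subseteq[0,1]$. Whenever $t\in I$, we have $\varepsilon\le g\le C_0\varepsilon\le1$.

Suppose that on one arc $t$ covers a subinterval of $I$ of length $\lambda>0$. Let $P$ be the monic Chebyshev polynomial of degree $d+1$ for this subinterval. It takes the values $\pm2(\lambda/4)^{d+1}$, with alternating signs, at $d+2$ points. By the intermediate value theorem, $t$ visits these points in order along a monotone sequence of parameter values.

On the arc, $\Lambda_P(x)$ is a polynomial of degree at most $d$ in the parameter. It cannot have strictly alternating signs at $d+2$ points. So at one of them, the main term in (17) is no larger in absolute value than the error term. With (16), this gives $\sqrt\varepsilon\,\lambda^{d+1}=O(\varepsilon)$, that is,

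$$\lambda=O\left(\varepsilon^{1/(2d+2)}\right).$$

The $N$ arcs together cover $I$, whose length is $\varepsilon^a$. This proves (18). □

For example, $d=1$ and $\ell=3$ give a problem of rank $16$ on which the classical long-step AHO method in $\mathcal W(\gamma)$ needs $\Omega(\varepsilon^{-1/8})$ iterations, whatever its centering parameters.

Since $\ell$ is arbitrary, Theorems 7 and 9 determine the exponent. Fix $\gamma\le1/2$ and $d$. Consider the numbers $\nu$ such that every problem can be solved from a central point with $O(\varepsilon^{-\nu})$ arcs of degree $d$ in $\mathcal W(\gamma)$, the constant depending on the problem and the starting point. Their infimum is exactly $1/(2d+2)$.

Theorem 9 remains true when $\mathrm P(d,\ell)$ is written as an SDO problem with a single $r\times r$ block. The dual matrix is then block diagonal. Hence passing to the diagonal blocks of $X$ preserves feasibility, the gap, the neighborhood and the degree of the arcs.

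We next consider methods that test only their iterates and choose a separate step length for each direction.

**Definition 1.** Fix $M\ge1$ and $(x,s)\in\mathcal W(\gamma)$. A solution of (6) with $\|h\|\le M\mu$ is a direction of *order* $1$. If $\bar\Delta$ and $\tilde\Delta$ have orders $i$ and $k$, then the solution for $h=\bar\Delta x\circ\tilde\Delta s$ has order $i+k$. A move to $(x^+,s^+)\in\mathcal W(\gamma)$ is a *Mehrotra-type step of order $d$* if $\mu^+\ge\mu/M$ and

$$x^+=x+\sum_l\alpha_l\,\Delta_lx,\qquad\sum_l|\alpha_l|\le M,$$

where each $\Delta_l$ has order at most $d$. The dual step is otherwise arbitrary.

In the next two results, implied constants may also depend on $M$.

**Lemma 10.** For $\mathrm P(d,\ell)$, every Mehrotra-type step of order $d$ with $g,g^+\le1$ satisfies

$$|t^+-t|=O\left((g^+)^{1/(2d+2)}\right).$$

*Proof.* By Lemma 3, every direction of order at most $d$ has $|\Delta|=O(1)$. For matrices, $|H_{ik}|\le\|H\|_X\sqrt{X_{ii}X_{kk}}$. Hence the $p$- and $z$-components of such a direction are $O(g)$, its $u$- and $q$-components are $O(\sqrt g)$, and $\Delta t=O(1)$.

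Apply (14) to the blocks of (6) belonging to $S_j$ and $S_j'$, and subtract. This gives

$$(1+j+t)\Delta u_j=j\Delta\xi-u_j\Delta t+e_j+O(g).$$

Here $e_j=0$ for a direction of order $1$, and $e_j=\bar\Delta u_j\,\tilde\Delta t$ for $h=\bar\Delta x\circ\tilde\Delta s$. By (16) and induction, a direction of order $k\le d$ therefore satisfies

$$\Delta u_j=\frac{j\Delta\xi}{1+j+t}+\sum_{i=1}^k\frac{j\beta_i}{(1+j+t)^{i+1}}+O(g),$$

with numbers $\beta_i$ that do not depend on $j$.

Take $P(\tau)=(\tau-t)^{d+1}$. Then $F$ and its first $d$ derivatives vanish at $t$, so

$$\Lambda_P(\Delta x)=F(t)\Delta\xi+\sum_{i=1}^k\frac{(-1)^i}{i!}\beta_iF^{(i)}(t)+O(g)=O(g).$$

By (17), also $\Lambda_P(x)=O(g)$. Hence $\Lambda_P(x^+)=O(g)=O(g^+)$. Now (17) at the new point gives $\xi^+|t^+-t|^{d+1}=O(g^+)$, and (16) completes the proof. □

**Theorem 11.** Let $\varepsilon\le1/(MC_0)$. If $N$ Mehrotra-type steps of order $d$ reduce the gap of $\mathrm P(d,\ell)$ from at least $C_0\varepsilon$ to at most $\varepsilon$, then (18) holds.

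*Proof.* By (15), we have $t\ge2\varepsilon^a$ initially and $t\le\varepsilon^a$ finally. Consider the steps taken from the last iterate with $t\ge2\varepsilon^a$ onward. Each of them has $g^+\le C_0\varepsilon$, and hence $g\le MC_0\varepsilon\le1$. By Lemma 10, each changes $t$ by $O(\varepsilon^{1/(2d+2)})$. Together they change it by at least $\varepsilon^a$. □

Suppose that the two algorithms of [13] are run without scaling, with step lengths in $[0,1]$ and the test $\|(\tau\mu e-x\circ s)^+\|\le\beta\tau\mu$, where $(\cdot)^+$ is the positive part. Their iterates then lie in $\mathcal W((1-\beta)\tau)$, their directions have order at most two, and $\mu^+\ge(1-\beta)\tau\mu$. By Theorem 11, they need $\Omega(\varepsilon^{-1/6+2^{-\ell}})$ iterations on $\mathrm P(2,\ell)$. So the NT scaling in [13] cannot simply be omitted.

Strict complementarity, which gives quadratic local convergence in [10], does not restore polynomiality.

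**Corollary 12.** Fix $d$ and $\gamma$. For every large integer $L$, there is a strictly feasible problem of fixed dimension, with rational data of $O(L)$ bits, that has the following properties. All its optimal pairs are strictly complementary. Every path in $\mathcal W(\gamma)$ from a gap at least $1$ to a gap at most $2^{-L}$ needs $2^{\Omega(L)}$ polynomial arcs of degree at most $d$.

*Proof.* Choose $\ell$ with $2^{-\ell}\le1/(4d+4)$, and put $\varepsilon=2^{-L}$. Fix a strictly feasible pair $(\bar x,\bar s)$ of $\mathrm P(d,\ell)$. Replace the data $(b,c)$ by $(b+\mathcal Av,c+v)$, where $\|v\|\le\delta\varepsilon$ and $\delta>0$ is a small constant. Then $(\bar x+v,\bar s+v)$ is strictly feasible for the perturbed problem. By (5), the perturbed feasible pairs with gap at most $1$ are uniformly bounded.

Let such a pair lie in $\mathcal W(\gamma)$ and have gap at least $\varepsilon$. By Lemma 2, the eigenvalues of $x$ and $s$ are $\Omega(\varepsilon)$. So $(x-v,s-v)$ is strictly feasible for $\mathrm P(d,\ell)$, and its Jordan product differs from $x\circ s$ by $O(\delta\varepsilon)$. For small $\delta$, it lies in $\mathcal W(\gamma/2)$, and the two gaps agree within a factor of two.

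The given path has a part leading from gap $1$ to gap $\varepsilon$ on which the gap stays in $[\varepsilon,1]$. Translate this part and apply Theorem 9 with $\gamma/2$ and $2\varepsilon$. This gives the lower bound.

It remains to choose $v$. We use the genericity of strict complementarity [20], in a form that is easy to verify. An optimal pair is determined by $\zeta=x-s$, through its positive and negative parts. It fails to be strictly complementary only if $\det\zeta=0$. Moreover,

$$v=\operatorname{pr}_{\mathcal L^\perp}(x-\bar x)+\operatorname{pr}_{\mathcal L}(s-\bar s)$$

is a semialgebraic function of $\zeta$. So the bad vectors $v$ lie in a semialgebraic set of dimension less than $n$, and hence in the zero set of a fixed nonzero polynomial. If its degree is $m$, it does not vanish on the whole grid $2^{-L-k}\{0,\dots,m\}^n$. For a large constant $k$, this grid supplies the required $v$. □

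### 5.2. The Scale-Invariant Neighborhood

One may try to avoid these bounds by using the larger neighborhood $\mathcal N(\gamma)$, as in [8]. The AHO system can be singular at interior points [4]. We show that the method can fail even when its directions are well defined.

**Theorem 13.** Let $\gamma,\bar\sigma\in(0,1)$. There are a problem over $\mathbb S^2_+\times\mathbb R^N_+$ and a central starting point with the following property. For any centering parameter in $[0,\bar\sigma]$, one iteration of the classical long-step AHO method in $\mathcal N(\gamma)$ leads to a nonoptimal point at which (6) is nonsingular. At this point, for every $\sigma\in[0,\bar\sigma]$, no step length in $(0,1]$ gives a point of $\mathcal N(\gamma)$.

*Proof.* Put $\nu=\sqrt{1-\gamma}$ and

$$D=\begin{pmatrix}\nu&0\\0&\nu/2\end{pmatrix},\qquad E=\begin{pmatrix}1&1\\1&-2\end{pmatrix},\qquad G=\begin{pmatrix}1&\omega\\\omega&1\end{pmatrix}^{-1/2}.$$

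Then $\langle D,E\rangle=0$. Fix $\omega>0$ so small that

$$X_*=G(I+D)G,\qquad S_*=G^{-1}(I-D)G^{-1}$$

satisfy $X_*\circ S_*\succ0$. This is possible because the product equals $I-D^2$ at $\omega=0$.

For a large integer $K$, let $N=K^3$, and let $\mathbf 1\in\mathbb R^N$ be the vector of ones. Define the problem by

$$x^0=(G^2,\mathbf 1),\qquad s^0=(G^{-2},\mathbf 1),\qquad\mathcal L=\operatorname{span}\{(GDG,-\mathbf 1/K),\ (GEG,0)\},$$

with $b=\mathcal Ax^0$ and $c=s^0$. The starting point is central, with $\mu=1$.

*The limiting direction.* At a point $x=(X,\bar x\mathbf 1)$, $s=(S,\bar s\mathbf 1)$, we seek the direction in the form

$$\Delta x=\left(KG(\phi D+\beta E)G,\ -\phi\mathbf 1\right),\qquad\Delta s=\left(KG^{-1}VG^{-1},\ K^{-1}\langle D,V\rangle\mathbf 1\right).$$

This pair solves (6) with $h=\sigma\mu e-x\circ s$ if

$$\begin{aligned}
\langle E,V\rangle&=0,\\
-\bar s\phi+K^{-1}\bar x\langle D,V\rangle&=\sigma\mu-\bar x\bar s,\\
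S\circ\left(G(\phi D+\beta E)G\right)+X\circ\left(G^{-1}VG^{-1}\right)&=K^{-1}(\sigma\mu I-X\circ S).
\end{aligned} \tag{19}$$

These are five linear equations in the five unknowns $(\phi,\beta,V)$.

Let $K\to\infty$. Suppose that $\bar x,\bar s,\mu\to1$, and that the matrix parts converge to $X,S\succ0$ with $X\circ S\succ0$. The limit of (19) is

$$\phi=1-\sigma,\qquad V=-\mathcal M(\phi D+\beta E),\qquad\langle E,V\rangle=0, \tag{20}$$

where $\mathcal M(H)=G\,[L(X)^{-1}L(S)(GHG)]\,G$. With $U=L(X)^{-1}(GHG)$, Lemma 2 gives

$$\langle H,\mathcal M(H)\rangle=\langle X\circ U,S\circ U\rangle>0\qquad(H\ne0).$$

So (20) is nonsingular, and

$$\beta=-\phi\,\frac{\langle E,\mathcal M(D)\rangle}{\langle E,\mathcal M(E)\rangle}. \tag{21}$$

For large $K$, the system (19) is therefore solvable, and its solution tends to that of (20), uniformly for $\sigma\in[0,\bar\sigma]$. Since $x\circ s\succ0$, Lemma 3 shows that it gives the unique AHO direction.

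*The first iteration.* At the starting point, (20) has the solution $\beta=0$, $V=-\phi D$. Write the step length as $\alpha=\alpha'/(K(1-\sigma))$. Uniformly for bounded $\alpha'$, the scalar variables and $\mu$ tend to $1$, and the matrix parts tend to

$$G(I+\alpha'D)G,\qquad G^{-1}(I-\alpha'D)G^{-1}.$$

The smallest eigenvalue of their product is $1-\alpha'^2\nu^2$, which decreases strictly through $\gamma$ at $\alpha'=1$. Hence the matrix parts of the first iterate tend to $(X_*,S_*)$. For large $K$, this iterate satisfies $\lambda_{\min}(XS)=\gamma\mu$ exactly.

*The second direction.* At $(X_*,S_*)$, put $H=\phi D+\beta E$ and

$$Z=H(I-D)+(I+D)V.$$

The equation $V=-\mathcal M(H)$ says that $GZG^{-1}$ is skew-symmetric, or equivalently that $G^2Z$ is skew-symmetric. For $H=D$ it is solved with $Z=0$, so $\mathcal M(D)=D(I-D)(I+D)^{-1}$. Therefore

$$\langle E,\mathcal M(D)\rangle=\nu\left(\frac{1-\nu}{1+\nu}-\frac{1-\nu/2}{1+\nu/2}\right)<0,$$

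and (21) gives $\beta>0$.

Since $G^2Z$ is skew-symmetric, there is a number $k$ with

$$Z=kG^{-2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}=k\begin{pmatrix}-\omega&1\\-1&\omega\end{pmatrix}.$$

The two off-diagonal entries give

$$\beta(1-\nu/2)+(1+\nu)V_{12}=k,\qquad\beta(1-\nu)+(1+\nu/2)V_{12}=-k.$$

Eliminating $V_{12}$, we get $k(2+3\nu/2)=3\beta\nu^2/4$. Thus $Z_{11}=-k\omega$ is a fixed negative multiple of $1-\sigma$.

The matrix $Z$ is the derivative of the product $(I+D)(I-D)$ in the direction $(H,V)$. This product is diagonal, and its first entry is its simple smallest eigenvalue. So $Z_{11}$ is the derivative of that eigenvalue. By continuity, there is a constant $c_1>0$ such that, at the first iterate,

$$\frac{d}{d\alpha}\lambda_{\min}\left(X(\alpha)S(\alpha)\right)\Big|_{\alpha=0}\le-c_1K \tag{22}$$

for all large $K$ and all $\sigma\in[0,\bar\sigma]$.

*No step is admissible.* On the interval where $X(\alpha),S(\alpha)\succ0$, the function

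$$\psi(\alpha)=\lambda_{\min}\left(X(\alpha)S(\alpha)\right)^{1/2}=\max\left\{\tau:\begin{pmatrix}X(\alpha)&\tau I\\\tau I&S(\alpha)\end{pmatrix}\succeq0\right\}$$

is concave. By (22), $\psi'(0)<-\psi(0)$ for large $K$. So every $\alpha\in(0,1]$ in this interval satisfies

$$\psi(\alpha)^2<(1-\alpha)^2\gamma\mu\le\gamma\mu(\alpha).$$

The new point is therefore outside $\mathcal N(\gamma)$, which completes the proof. □

## 6. Concluding Remarks

We showed that the classical long-step AHO method is not polynomial. It can stall in the scale-invariant neighborhood when the centering parameters are bounded away from one, and it can need exponentially many steps in the Jordan-product neighborhood. In the latter, the optimal exponent for arcs of degree $d$ is $1/(2d+2)$, and logarithmically many correctors restore a polynomial bound without any scaling.

Two questions remain. We have not determined the exact exponent of Algorithm 1 for fixed $d$; it lies between $1/(2d+2)$ and $1/(2d)$. Also, our lower bounds do not cover AHO implementations that enforce no neighborhood.

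## References

[1] Faybusovich, L. (1997) Linear Systems in Jordan Algebras and Primal-Dual Interior-Point Algorithms. *Journal of Computational and Applied Mathematics*, **86**, 149-175.

[2] Schmieta, S.H. and Alizadeh, F. (2003) Extension of Primal-Dual Interior Point Algorithms to Symmetric Cones. *Mathematical Programming*, **96**, 409-438.

[3] Alizadeh, F., Haeberly, J.-P.A. and Overton, M.L. (1998) Primal-Dual Interior-Point Methods for Semidefinite Programming: Convergence Rates, Stability and Numerical Results. *SIAM Journal on Optimization*, **8**, 746-768.

[4] Todd, M.J., Toh, K.C. and Tütüncü, R.H. (1998) On the Nesterov-Todd Direction in Semidefinite Programming. *SIAM Journal on Optimization*, **8**, 769-796.

[5] Monteiro, R.D.C. (1998) Polynomial Convergence of Primal-Dual Algorithms for Semidefinite Programming Based on the Monteiro and Zhang Family of Directions. *SIAM Journal on Optimization*, **8**, 797-812.

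[6] Monteiro, R.D.C. and Tsuchiya, T. (2000) Polynomial Convergence of Primal-Dual Algorithms for the Second-Order Cone Program Based on the MZ-Family of Directions. *Mathematical Programming*, **88**, 61-83.

[7] Kojima, M., Mizuno, S. and Yoshise, A. (1989) A Primal-Dual Interior Point Algorithm for Linear Programming. In: Megiddo, N., Ed., *Progress in Mathematical Programming*, Springer, 29-47.

[8] Monteiro, R.D.C. and Zhang, Y. (1998) A Unified Analysis for a Class of Long-Step Primal-Dual Path-Following Interior-Point Algorithms for Semidefinite Programming. *Mathematical Programming*, **81**, 281-299.

[9] Shida, M., Shindoh, S. and Kojima, M. (1998) Existence and Uniqueness of Search Directions in Interior-Point Algorithms for the SDP and the Monotone SDLCP. *SIAM Journal on Optimization*, **8**, 387-396.

[10] Kojima, M., Shida, M. and Shindoh, S. (1999) A Predictor-Corrector Interior-Point Algorithm for the Semidefinite Linear Complementarity Problem Using the Alizadeh-Haeberly-Overton Search Direction. *SIAM Journal on Optimization*, **9**, 444-465.

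[11] Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T. (2026) Ramification of Weighted Central Paths and Super-Linear Interior-Point Methods for Semi-Definite Optimization. arXiv:2611.07080.

[12] Mehrotra, S. (1992) On the Implementation of a Primal-Dual Interior Point Method. *SIAM Journal on Optimization*, **2**, 575-601.

[13] Sayadi Shahraki, M. and Mahdavi-Amiri, N. (2026) Mehrotra-Type Predictor-Corrector Algorithms for Symmetric Cone Programming in a Wide Neighborhood of the Central Path. *American Journal of Operations Research*, **16**, 119-139.

[14] Ai, W. and Zhang, S. (2005) An $O(\sqrt nL)$ Iteration Primal-Dual Path-Following Method, Based on Wide Neighborhoods and Large Updates, for Monotone LCP. *SIAM Journal on Optimization*, **16**, 400-417.

[15] Monteiro, R.D.C., Adler, I. and Resende, M.G.C. (1990) A Polynomial-Time Primal-Dual Affine Scaling Algorithm for Linear and Convex Quadratic Programming and Its Power Series Extension. *Mathematics of Operations Research*, **15**, 191-214.

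[16] Hung, P.-F. and Ye, Y. (1996) An Asymptotical $O(\sqrt nL)$-Iteration Path-Following Linear Programming Algorithm That Uses Wide Neighborhoods. *SIAM Journal on Optimization*, **6**, 570-586.

[17] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018) Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM Journal on Applied Algebra and Geometry*, **2**, 140-178.

[18] Faraut, J. and Korányi, A. (1994) Analysis on Symmetric Cones. Oxford University Press.

[19] Sturm, J.F. (2000) Error Bounds for Linear Matrix Inequalities. *SIAM Journal on Optimization*, **10**, 1228-1248.

[20] Alizadeh, F., Haeberly, J.-P.A. and Overton, M.L. (1997) Complementarity and Nondegeneracy in Semidefinite Programming. *Mathematical Programming*, **77**, 111-128.
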